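\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Smote}{\textsc{Smote}}
\newcommand{\Kdeo}{\textsc{Kdeo}}
\newcommand{\Ros}{\textsc{Ros}}

\title{When synthetic oversampling beats reweighting:\\ exact excess risk rates for \Smote{} and kernel density oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether generating synthetic minority examples can be better than reweighting the real ones, and whether \Smote{} is a good way to generate them. For kernel and nearest neighbor classifiers in dimension $d\ge3$, we determine the worst-case balanced excess risk after reweighting, random oversampling, \Smote{} and kernel density oversampling (\Kdeo). The upper and lower bounds match up to constants, uniformly in the two sample sizes and the tuning parameters, and they include fast rates under a margin condition. The methods differ polynomially when the imbalance is severe and the minority density is the smoother one. With a Lipschitz majority density and a twice differentiable minority density, the best rates in the minority sample size $n_1$ are $n_1^{-1/(d+2)}$ for reweighting, $n_1^{-1/(d+1)}$ for \Smote{} and $n_1^{-2/(d+4)}$ for \Kdeo. The last rate is minimax. \Smote{} falls short because its segments accumulate at the original observations. Trimming the interpolation weight removes this source of error.
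\end{abstract}

\section{Introduction}

Suppose a training set contains $n_0$ majority examples and $n_1\ll n_0$ minority examples. The simplest way to rebalance it is to give each minority example the weight $n_0/n_1$, or to duplicate minority examples at random (random oversampling, \Ros). A popular alternative is to create new examples. \Smote{} \citep{chawla2002} draws them on segments between neighboring minority points, and \Kdeo{} \citep{gao2012} draws them from a kernel density estimate. Synthetic points contain no information beyond the original sample, and whether they are worth generating is still debated \citep{sakho2026,xia2026}.

\citet{ahmad2025} bounded the balanced excess risk of a kernel classifier trained after \Kdeo. Their bound involves two bandwidths, one for the generator and one for the classifier, and they suggested that this freedom might improve on reweighting. The rate they obtain, however, is also attained by reweighting. Their simulations favor \Kdeo{} over \Smote, and favor far more \Smote{} neighbors than the default $k=5$. They left three problems open: to treat the nearest neighbor classifier, to obtain fast rates under a margin condition, and to extend their bound to \Smote.

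We solve these three problems for H\"older densities on the torus, and we prove matching lower bounds, so that the methods can be ranked. Our contributions are as follows.

\medskip
\noindent\textbullet\ \textbf{The order of the excess risk for each tuning.} Theorem~\ref{th:main} gives the worst-case excess risk up to constants, for both classifiers and all four rebalancing methods. Let the classifier work at scale $s$ and the generator at scale $r\ge s$. The effective number of minority observations behind a prediction is $n_1s^d$ for reweighting and $n_1r^d$ for \Kdeo. For \Smote{} it is $n_1r^2s^{d-2}$ when $n_1s^d\ge1$. In this sense \Smote{} smooths only two of the $d$ dimensions. At finer scales its error becomes heavy-tailed, with index $d/(d-1)$.

\medskip
\noindent\textbullet\ \textbf{A strict ranking.} \Kdeo{} attains the minimax rate (Theorem~\ref{th:minimax}). If the minority density is smoother than the majority density and the imbalance is severe, then optimally tuned \Smote{} is polynomially better than reweighting and polynomially worse than \Kdeo{} (Corollary~\ref{cor:rank}). Even at equal smoothness, the rate that \citet{ahmad2025} obtain for \Kdeo{} fails for \Smote{} at their classifier bandwidth, for every $k$, once $n_0/n_1\to\infty$ (Corollary~\ref{cor:default}).

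\medskip
\noindent\textbullet\ \textbf{A simple modification of \Smote.} Drawing the interpolation weight from $[1/4,3/4]$ removes both the two-dimensional limitation and the heavy tail (Proposition~\ref{prop:trim}).

\medskip
\noindent\textbf{Related Work.} \citet{elreedy2024} and \citet{sakho2026} derive the density of a \Smote{} point averaged over the training sample. \citet{sakho2026} also show that default \Smote{} asymptotically copies the data and propose to let $k$ grow, and \citet{kamalov2026} study the convergence of the generated points. Our problem concerns the fluctuations of the synthetic distribution around that average. For empirical risk minimization, the upper bounds of \citet{ahmad2025} and \citet{xia2026} charge \Smote{} an additional bias term, and \citet{lyu2025} bound such a bias from below under a non-cancellation condition. Bounds of this form cannot show a gain over \Ros. \citet{ma2026} study how much synthetic data to add in parametric models, and \citet{aghbalou2024} analyze a balanced nearest neighbor rule without oversampling. We know of no earlier matching upper and lower excess risk rates for a nonparametric classifier trained after \Smote.

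\citet{chatterji2023} show that undersampling is minimax optimal when both class densities are Lipschitz. This agrees with our results, in which a gain requires unequal smoothness. Class-specific bandwidths are studied by \citet{hall2005}. The margin condition comes from \citet{mammen1999}, and our peeling and Assouad arguments follow \citet{audibert2007}. Without a margin condition, our upper bound for \Kdeo{} is essentially Theorem~6 of \citet{ahmad2025} with a separate smoothness for each class. The main new work is the analysis of \Smote, which we compare with a local $U$-statistic. Statistics of that type are studied by \citet{gine2007}.

\medskip
\noindent\textbf{Outline.} Section~\ref{sec:setting} defines the model and the methods, and Section~\ref{sec:main} states the results. All proofs are in the Appendix.

\section{Problem setting}\label{sec:setting}

\subsection{Background}

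Let $d\ge3$. Covariates take values in the torus $\mathbb R^d/\mathbb Z^d$, where distances and segments are the shortest Euclidean ones. This removes the boundary bias of \Smote{} \citep{sakho2026}, so our lower bounds do not rely on it. We write $B(x,u)$ for a closed ball and $v_d$ for the volume of the unit ball of $\mathbb R^d$.

We condition on the labels. For $y\in\{0,1\}$ we observe $n_y$ i.i.d.\ points from a distribution $\PP_y$ with density $f_y$. The two samples are independent and $n_0\ge n_1$. The balanced risk, or AM-risk, of a classifier $g$ is $R_{1/2}(g)=\frac12\PP_1(g=0)+\frac12\PP_0(g=1)$. With $\Delta=f_1-f_0$, the excess risk is
\begin{equation}\label{eq:excess}
\mathcal E(g)=R_{1/2}(g)-\inf_{g'}R_{1/2}(g')=\frac12\int|\Delta(x)|\,\ind\{g(x)\ne\ind_{\{\Delta(x)>0\}}\}\,dx .
\end{equation}

Call $f$ $(\beta,L)$-H\"older if $|f(x)-f(x')|\le L|x-x'|^\beta$ when $\beta\le1$, and if $|\nabla f(x)-\nabla f(x')|\le L|x-x'|^{\beta-1}$ when $1<\beta\le2$. Fix $0<\beta_0\le\beta_1\le2$ and $\alpha\in[0,1]$.

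\begin{assumption}\label{as:smooth}
For $y\in\{0,1\}$, $f_y$ is $(\beta_y,L)$-H\"older and $1/2\le f_y\le2$.
\end{assumption}

\begin{assumption}\label{as:margin}
For all $t>0$, $\vol\{0<|\Delta|\le t\}\le C_0t^\alpha$.
\end{assumption}

Let $\mathcal P$ be the set of pairs $(f_0,f_1)$ satisfying both assumptions. We take $L$ and $C_0$ larger than a constant depending only on $d,\beta_0,\beta_1$. The value $\alpha=0$ imposes no margin condition, and $\alpha=1$ corresponds to densities that cross transversally. The case $\beta_0<\beta_1$ describes a majority class with finer structure than the minority class.

\subsection{Oversampling techniques}

Let $K$ be a bounded symmetric density supported on the unit ball, and let $K_h=h^{-d}K(\cdot/h)$. Each technique picks a minority observation $\tilde X$ uniformly at random and returns a point $X^*$. We write $Q$ for the law of $X^*$ given the data, and we attach a scale $r$ to the technique.
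\begin{itemize}[leftmargin=*]
\item \Ros{} returns $X^*=\tilde X$. Here $r=0$.
\item \Kdeo{} adds to $\tilde X$ an independent noise with density $K_h$. Here $r=h$.
\item \Smote{} picks $\bar X$ uniformly among the $k$ other minority observations closest to $\tilde X$. It returns $X^*=\tilde X+\lambda(\bar X-\tilde X)$ with $\lambda\sim\mathcal U[0,1]$. Here $r=(k/n_1)^{1/d}$.
\end{itemize}
As in \citet{ahmad2025}, the minority sample is replaced by $n_0$ independent draws from $Q$. Let $\mu_1$ be their empirical distribution, and let $\mu_0$ be that of the majority sample. For \emph{reweighting}, $\mu_1=Q$ is the empirical distribution of the original minority sample and $r=0$.

\subsection{Classification rules}

The \emph{kernel rule} with bandwidth $s$ is $\hat g(x)=\ind\{K_s*\mu_1(x)>K_s*\mu_0(x)\}$.

The \emph{nearest neighbor rule} with integer parameter $\kappa$ predicts the class $y$ for which $\mu_y(B(x,u))$ first reaches $\kappa/n_0$ as $u$ grows, with ties broken arbitrarily. After oversampling, this is the usual majority vote among the $2\kappa-1$ nearest neighbors. Its scale $s$ is defined by $n_0v_ds^d=\kappa$.

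A tuning is a deterministic choice of these parameters. It is \emph{admissible} if $n_0v_ds^d\ge1$ and $r,s\le c_0$, where $c_0>0$ is a small constant. The constants $c_0$, $c$, $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,\beta_0,\beta_1,\alpha,L,C_0$ and $K$.

\section{Main results}\label{sec:main}

\subsection{Matching upper and lower bounds on the excess risk}

Put $\rho=\max(r,s)$. For real $j\in[1,d]$ define
\begin{equation}\label{eq:sigma}
\sigma_j=(n_1\rho^js^{d-j})^{-1/j},\qquad \tau=(n_1^2\rho^{d+1}s^{d-1})^{-1/2}.
\end{equation}
Set $j_\alpha=\min(d,1+1/\alpha)$, with $j_0=d$, and $\nu=\max(d,(1+\alpha)(d-1))$.

\begin{theorem}\label{th:main}
Let $\hat g$ be the kernel rule or the nearest neighbor rule. In the case of \Smote, suppose that $\alpha\ne1/(d-1)$. For all $n_0\ge n_1$ and every admissible tuning,
\begin{equation}\label{eq:main}
\sup_{\mathcal P}\E\,\mathcal E(\hat g)\asymp\min\Big\{1,\ s^{\beta_0}+r^{\beta_1}+(n_0s^d)^{-1/2}+V\Big\}^{1+\alpha},
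\end{equation}
where
\[
V=\begin{cases}
(n_1s^d)^{-1/2}&\text{for reweighting and \Ros},\\[2pt]
(n_1\rho^d)^{-1/2}&\text{for \Kdeo},\\[2pt]
\min\{\sigma_2,\ \sigma_{j_\alpha},\ (n_1\rho^d)^{-1/\nu}\}+\tau&\text{for \Smote}.
\end{cases}
\]
For \Smote{} with $\alpha=1/(d-1)$, the lower bound still holds, and the upper bound holds with an extra factor $\log(2k)$.
\end{theorem}

Without a margin condition, and for $s\le r$, the \Smote{} term is
\[
V=\min\Big\{\frac1{\sqrt{n_1r^2s^{d-2}}},\ \frac1{k^{1/d}}\Big\}+\frac1{\sqrt{n_1k\,r s^{d-1}}}.
\]
Each term has a geometric origin. The segments that leave an observation fan out from it, so on average they spread its mass with the profile
\begin{equation}\label{eq:profile}
v\mapsto\big[(R/|v|)^{d-1}-1\big]_+,\qquad R\asymp r .
\end{equation}
This profile is not square integrable. Smoothing it at scale $s$ gives the first term. When $s$ is smaller than the spacing $n_1^{-1/d}$ of the minority sample, the error is dominated by the observation nearest to the test point. It then has order $k^{-1/d}$, whereas an average of $k$ bounded terms would give $k^{-1/2}$. The last term appears because only about $n_1krs^{d-1}$ segments cross the classifier's window. Finally, when $\alpha>1/(d-1)$, the rare test points very close to a minority observation can dominate the risk. This accounts for $j_\alpha$ and $\nu$.

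\subsection{Optimal tuning and comparison of the methods}

Define
\[
\gamma_{\rm ROS}=2+\frac d{\beta_0},\qquad \gamma_{\rm KDEO}=2+\frac d{\beta_1},\qquad \gamma(j)=j+\frac j{\beta_1}+\frac{d-j}{\beta_0},
\]
\[
\gamma_{\rm SMOTE}=\max\Big\{\min\Big(\gamma(2),\ \gamma(j_\alpha),\ \nu+\frac d{\beta_1}\Big),\ 1+\frac{d+1}{2\beta_1}+\frac{d-1}{2\beta_0}\Big\}.
\]
In the rest of this section $n_1$ is larger than a constant.

\begin{theorem}\label{th:minimax}
With the infimum taken over all classifiers built from the two samples,
\[
\inf_{\hat g}\sup_{\mathcal P}\E\,\mathcal E(\hat g)\asymp\Big(n_0^{-\beta_0/(2\beta_0+d)}+n_1^{-\beta_1/(2\beta_1+d)}\Big)^{1+\alpha}.
\]
Both rules attain this rate after \Kdeo, with $s\asymp n_0^{-1/(2\beta_0+d)}$ and $h\asymp n_1^{-1/(2\beta_1+d)}$.
\end{theorem}

\begin{corollary}\label{cor:rank}
Let $\alpha\neq1/(d-1)$. For either rule and each method,
\[
\inf_{\text{\rm admissible tunings}}\ \sup_{\mathcal P}\E\,\mathcal E(\hat g)\asymp\Big(n_0^{-1/\gamma_{\rm ROS}}+n_1^{-1/\gamma}\Big)^{1+\alpha},
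\]
where $\gamma$ is the exponent of the method, and $\gamma=\gamma_{\rm ROS}$ for reweighting. If $\beta_0<\beta_1$, then
\[
\gamma_{\rm KDEO}<\gamma_{\rm SMOTE}<\gamma_{\rm ROS}.
\]
If $1/\beta_0-1/\beta_1\le1$, then $\gamma_{\rm SMOTE}=2+2/\beta_1+(d-2)/\beta_0$.
\end{corollary}

Thus, for $\beta_0<\beta_1$, reweighting is rate-optimal if and only if $n_0\lesssim n_1$. \Smote{} is rate-optimal if and only if $n_0\lesssim n_1^{\gamma_{\rm ROS}/\gamma_{\rm SMOTE}}$. \Kdeo{} is rate-optimal at every level of imbalance. Table~\ref{tab} gives an example.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Method&Best excess risk&Classifier scale $s$&Generator\\
\midrule
Reweighting, \Ros, \Smote{} with $k=5$&$n_1^{-(1+\alpha)/(d+2)}$&$n_1^{-1/(d+2)}$&\\[2pt]
\Smote{} with the best $k$&$n_1^{-(1+\alpha)/(d+1)}$&$n_1^{-1/(d+1)}$&$k\asymp n_1^{(d+2)/(2d+2)}$\\[2pt]
\Kdeo{} (minimax)&$n_1^{-2(1+\alpha)/(d+4)}$&$n_1^{-2/(d+4)}$&$h\asymp n_1^{-1/(d+4)}$\\
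\bottomrule
\end{tabular}
\caption{Exact rates for $\beta_0=1$, $\beta_1=2$, $n_0\ge n_1^2$ and $\alpha\ne1/(d-1)$.}\label{tab}
\end{table}

\begin{remark}[Small $k$ and undersampling]
For \Smote, \eqref{eq:sigma} gives $V\ge(n_1\rho^d)^{-1/2}=\min\{k^{-1/2},(n_1s^d)^{-1/2}\}$. So \Smote{} cannot improve on the rate of reweighting when $k\lesssim n_1^{2\beta_0/(2\beta_0+d)}$, and in particular when $k=5$. Random undersampling to $n_1$ majority points cannot improve on it either, whatever learner follows, by Theorem~\ref{th:minimax} with $n_0=n_1$.
\end{remark}

When $\beta_0=\beta_1$, all the methods are rate-optimal if the classifier is tuned to $n_1$. A classifier that sees only the rebalanced data is naturally tuned to $n_0$. This is also the bandwidth recommended by \citet{ahmad2025}, and with it the choice of generator matters even at equal smoothness.

\begin{corollary}\label{cor:default}
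Let $\beta_0=\beta_1=2$, $\alpha=0$ and $s\asymp n_0^{-1/(d+4)}$. \Kdeo{} with $h\asymp n_1^{-1/(d+4)}$ has worst-case excess risk of order $n_1^{-2/(d+4)}$. \Smote{} attains this order for some admissible choice of $k$ if and only if $n_0/n_1$ stays bounded as $n_1\to\infty$. If $n_0\ge n_1^{1+4/d}$, its worst-case excess risk is at least $c\,n_1^{-2/(3d)}$ for every admissible $k$.
\end{corollary}

\subsection{Trimming the interpolation weight}

The singularity in \eqref{eq:profile} comes from values of $\lambda$ near $0$ and $1$. Call \emph{trimmed} \Smote{} the variant with $\lambda\sim\mathcal U[1/4,3/4]$. Changing the law of an interpolation weight is a familiar device, for instance in mixup \citep{zhang2018}. Here it changes the rate.

\begin{proposition}\label{prop:trim}
For trimmed \Smote{} and every $\alpha\in[0,1]$, the upper bound in \eqref{eq:main} holds with $V=(n_1\rho^d)^{-1/2}+\tau$. In particular, suitably tuned trimmed \Smote{} attains the minimax rate at every level of imbalance if $(d-1)(1/\beta_0-1/\beta_1)\le2$.
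\end{proposition}

\begin{remark}[Scope]
The ranking concerns worst-case risk, for classifiers that use one window for both labels. Some restriction on the classifier is unavoidable, since any generator can be built into the learner. For example, a kernel rule with one bandwidth per class can imitate \Kdeo. Our results measure how much of this benefit a generator gives to an unmodified classifier. They do not cover forests or neural networks, domains with boundaries, or data-driven tuning.
\end{remark}

\appendix
\section*{Appendix}

Appendix~\ref{app:aux} collects standard inequalities and constructs the distributions used in the lower bounds. Appendix~\ref{app:smote} analyzes the \Smote{} distribution. Appendix~\ref{app:main} proves Theorem~\ref{th:main}, and Appendices~\ref{app:minimax} to~\ref{app:trim} prove the other results. No constant deteriorates when $c_0$ decreases, so $c_0$ is chosen last.

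\section{Auxiliary results}\label{app:aux}

\subsection{Moment inequalities}

Let $X_1,\dots,X_n$ be i.i.d. We use the following known facts.
\begin{enumerate}[label=(M\arabic*),leftmargin=*]
\item\label{M1} Rosenthal's inequality: $\E|\sum_i(\ell(X_i)-\E\ell)|^3\le C[(n\E\ell^2)^{3/2}+n\E|\ell|^3]$.

\item\label{M2} Let $G$ be symmetric, $U=\sum_{i<l}G(X_i,X_l)$ and $\ell(y)=(n-1)\E G(y,X_1)$. Hoeffding's decomposition is $U-\E U=\sum_i(\ell(X_i)-\E\ell)+U^\circ$, and
\[
\E|U^\circ|^3\le C\Big[(n^2\E G^2)^{3/2}+n\,\E\big(n\E[G^2\mid X_1]\big)^{3/2}+n^2\E|G|^3\Big].
\]
This is the Rosenthal inequality for canonical $U$-statistics \citep[Section~2]{glz2000}, combined with decoupling \citep{dlpg1999}. Jensen's inequality replaces the canonical part of $G$ by $G$ on the right. Hoeffding's variance formula also gives $\Var U\ge c(n\Var\ell+n^2\Var G)$ for $n\ge3$.

\item\label{M3} If $T$ is a function of the sample and $T^{(i)}$ does not depend on $X_i$, then $\E|T-\E T|^3\le C\,\E(\sum_i(T-T^{(i)})^2)^{3/2}$. Indeed, the $i$th Doob martingale difference of $T$ equals that of $T-T^{(i)}$, and the inequalities of Burkholder and Stein apply. See also \citet{bblm2005}.

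\item\label{M4} For points in $\mathbb R^d$ with law $P$, $\E\sup_B|\#\{i:X_i\in B\}-nP(B)|^3\le Cn^{3/2}$, where $B$ ranges over all balls \citep[Theorem~2.14.1]{vdvw1996}.

\item\label{M5} Let $\E Z=0$. If $\E Z^2\ge cv^2$ and $\E|Z|^3\le Cv^3$, then $\PP(Z>c'v)\ge c'$ and $\PP(Z<-c'v)\ge c'$. This follows from $\E Z_\pm=\E|Z|/2\ge(\E Z^2)^2/(2\E|Z|^3)$ and the Paley--Zygmund inequality. We also use Cantelli's inequality $\PP(Z<t)\ge t^2/(t^2+\E Z^2)$ for $t>0$.
\end{enumerate}

\subsection{A common description of the two rules}

Let $W=K$ for the kernel rule, and let $W$ be the uniform density on the unit ball for the nearest neighbor rule. Write $\hat f_{y,u}=W_u*\mu_y$.

\begin{lemma}\label{lem:rule}
For every level $\zeta\in[1/4,4]$ there is a deterministic $u\in[s/2,2s]$ such that, for each $y$, $\hat f_{y,u}(x)>\zeta>\hat f_{1-y,u}(x)$ implies $\hat g(x)=y$.
\end{lemma}

\begin{proof}
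For the kernel rule take $u=s$. For the nearest neighbor rule take $u=s\zeta^{-1/d}$. The inequalities then read $\mu_y(B(x,u))>\kappa/n_0>\mu_{1-y}(B(x,u))$.
\end{proof}

\subsection{Distributions for the lower bounds}

\begin{lemma}\label{lem:plateau}
For $\eps\in(0,1/8]$ let $R_\eps=\eps^{\alpha/d}/16$. There is a function $\Delta_\eps$, equal to $\eps$ on $B(0,R_\eps)$, such that $\int\Delta_\eps=0$, $|\Delta_\eps|\le1/4$, $\nabla\Delta_\eps$ is bounded and Lipschitz uniformly in $\eps$, and $\vol\{|\Delta_\eps|\le t\}\le Ct^\alpha$ for all $t>0$.
\end{lemma}

\begin{proof}
Fix a smooth $w:\mathbb R\to[-1,1]$ with $w(\cdot+1/2)=-w$, with $w=1$ on $[-1/8,1/8]$, and with only simple zeros. Fix a nondecreasing $\chi:\mathbb R\to[0,1/8]$ with Lipschitz derivative, equal to $u_+^2$ for $u\le1/32$ and constant for $u\ge1/16$. With $e_1$ the first basis vector, set
\[
\Delta_\eps(x)=w(x_1)\big[\eps+\chi\big(\operatorname{dist}(x,\{0,e_1/2\})-R_\eps\big)\big].
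\]
Translation by $e_1/2$ changes its sign, so its integral vanishes. The Hessian of $(|x|-R)_+^2$ has norm at most $2$ for every $R$, which gives the uniform regularity.

It suffices to check the last property for small $t$. Within distance $1/8$ of $\{0,e_1/2\}$, the set $\{|\Delta_\eps|\le t\}$ is empty if $t<\eps$, and otherwise has volume at most $C(R_\eps+\sqrt t)^d\le Ct^\alpha$. Elsewhere the bracket is bounded below, and the volume is at most $Ct$.
\end{proof}

Fix a smooth $\varphi$ supported in the open unit ball, with $\int\varphi=0$, with $\varphi=3$ on $B(0,1/4)$, and having $1$ as a regular value.

\begin{lemma}\label{lem:bumps}
Let $\beta\in\{\beta_0,\beta_1\}$, let $\Lambda\ge2$ be a constant, let $b>0$ be small enough in terms of $\Lambda$, and put $\eps=b^\beta$. Take a maximal $\Lambda b$-separated set $\{x_i\}$ in $B(0,R_\eps/2)$ and put $\varphi_i=\eps\varphi((\cdot-x_i)/b)$. Then $\Lambda b\le R_\eps/4$, and the \emph{cores} $B(x_i,b/8)$ have total volume at least $c\Lambda^{-d}\eps^\alpha$.

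For every index set $\Omega$, the function $\sum_\Omega\varphi_i$ is $(\beta',C)$-H\"older for $\beta'\in\{\beta_0,\beta\}$, and $\vol\{|\Delta_\eps-\sum_\Omega\varphi_i|\le t\}\le Ct^\alpha$. The constant $C$ does not depend on $\Lambda$, $L$ or $C_0$.
\end{lemma}

\begin{proof}
Since $\alpha\beta/d\le2/3$, we have $R_\eps\ge b^{2/3}/16\ge4\Lambda b$ for small $b$. By maximality there are at least $c(R_\eps/\Lambda b)^d$ centers. The $\varphi_i$ have disjoint supports and $m$th derivatives of order $b^{\beta-m}$, which gives the H\"older bound. Since $1$ is a regular value of $\varphi$, the part of the sublevel set inside $B(0,R_\eps)$ has volume at most $C\eps^\alpha\min(1,t/\eps)\le Ct^\alpha$. Outside this ball Lemma~\ref{lem:plateau} applies.
\end{proof}

\section{Fluctuations of the \Smote{} distribution}\label{app:smote}

In this appendix $n=n_1$, $f=f_1$, $\beta=\beta_1$, and $X_1,\dots,X_n$ is the minority sample. We allow any $r\le c_0$ and $0<s\le2c_0$. Fix a point $x$. Write $i\to l$, and speak of an \emph{edge}, if $X_l$ is among the $k$ nearest neighbors of $X_i$. We study
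\[
T=W_s*Q(x)=\frac1{nk}\sum_{i\to l}H(X_i,X_l),\qquad H(y,z)=\int_0^1W_s\big(y+\lambda(z-y)-x\big)\,d\lambda .
\]
The function $H$ is symmetric and vanishes unless the segment $[y,z]$ meets $B(x,s)$. It satisfies $H\le Cs^{-d}$ and $\int H(y,y+w)\,dy=1$ for every $w$.

With the notation \eqref{eq:sigma}, put
\[
N=ns^d,\qquad\sigma=\min(\sigma_2,\sigma_d),\qquad M=\sigma_1,\qquad\bar M=\min(M,1),\qquad\theta=\frac d{d-1}.
\]
Then $\sigma_j=(s/\rho)N^{-1/j}$ and $(n\rho^d)^{-1/2}\le\sigma\le1$. If $N\ge1$, then $M\le\sigma=\sigma_2=N^{1/2}M$. If $N<1$, then $s<r$, $\sigma=\sigma_d=k^{-1/d}$ and $N=(\sigma/M)^\theta$. Our deviation bounds use the function
\[
\Psi(t)=\Big(\frac{\sigma+\tau}t\Big)^3+J(t),\qquad J(t)=\ind_{\{N<1\}}\min\Big\{\Big(\frac\sigma t\Big)^\theta,\ N\Big(\frac Mt\Big)^3\Big\}.
\]
The minimum is attained by its first entry when $t\le M$ and by its second when $t\ge M$. Replacing $s$ by any $u\in[s/2,2s]$ changes $\sigma$, $\tau$, $M$ and $\Psi$ by bounded factors only.

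\subsection{The mean}

Let $F(y,z)=\PP_1(B(y,|z-y|))$. For $q\in(0,1]$ define
\[
m(q)=\frac1q\iint H(y,z)\,\ind\{F(y,z)\le q\}\,f(y)f(z)\,dy\,dz .
\]

\begin{lemma}\label{lem:mean}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\E T=\E m(\xi)$, where $\xi\sim\mathrm{Beta}(k+1,n-k-1)$, so that $\E\xi\le2r^d$.
\item If $\|f-1\|_\infty\le\omega\le1/2$, then $|m(q)-1|\le C\omega$ for all $q$.
\item Under Assumption~\ref{as:smooth}, $|m(q)-f(x)|\le C(q^{\beta/d}+s^\beta)$ and $|\E T-f(x)|\le C\rho^\beta$.
\end{enumerate}
Parts (i) and (ii) require no smoothness.
\end{lemma}

\begin{proof}
(i) Given $X_1=y$ and $X_2=z$, we have $1\to2$ exactly when fewer than $k$ of the other points fall in $B(y,|z-y|)$. This has probability $\PP(\xi_0\ge F(y,z))$, where $\xi_0$ is the $k$th smallest of $n-2$ uniform variables. Hence $\E T=\frac{n-1}k\E[\xi_0m(\xi_0)]$. Now $\E\xi_0=k/(n-1)$, and $\xi$ is the size-biased version of $\xi_0$.

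(ii) The function $F(y,y+w)$ lies between $(1\pm\omega)\vol B(0,|w|)$, and the set $\{w:\vol B(0,|w|)\le a\}$ has volume $\min(a,1)$. Integrating first in $y$ gives $(1-\omega)^2/(1+\omega)\le m(q)\le(1+\omega)^2/(1-\omega)$.

(iii) A change of variables gives $m(q)=W_s*f_q(x)$, where
\[
f_q(x)=\frac1q\int_0^1\!\!\int f(x-\lambda w)f(x+(1-\lambda)w)\,\ind\{\PP_1(B(x-\lambda w,|w|))\le q\}\,dw\,d\lambda .
\]
By the symmetry of $W$, $|W_s*f-f|\le Cs^\beta$. It remains to show that $|f_q-f|\le Cq^{\beta/d}$. Since $f_q\le4/q$, we may assume that $q$ is small.

Define $R$ by $f(x)v_dR^d=q$. Let $a=\nabla f(x)/f(x)$ if $\beta>1$, and $a=0$ otherwise. Write $w=te$ with $|e|=1$. Only $t\le CR$ contributes, and for such $t$,
\[
\PP_1(B(x-\lambda te,t))=f(x)v_dt^d\big(1-\lambda t\,a\cdot e+O(R^\beta)\big).
\]
So the set of $t$ allowed by the indicator lies between two intervals $[0,t_\pm]$ with $t_\pm^d=R^d(1+\lambda R\,a\cdot e\pm CR^\beta)$. The product of the two densities is $f(x)^2(1+(1-2\lambda)t\,a\cdot e+O(R^\beta))$. Integration against $t^{d-1}dt$ gives
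\[
\frac{f(x)^2R^d}d\Big(1+\Big[\lambda+\frac{d(1-2\lambda)}{d+1}\Big]R\,a\cdot e+O(R^\beta)\Big).
\]
The linear term integrates to zero over the sphere, so $f_q(x)=f(x)+O(R^\beta)$. The bound on $\E T$ follows from (i) and Jensen's inequality.
\end{proof}

\subsection{Wide windows}

\begin{lemma}\label{lem:wide}
If $s\ge\eta r$ with $\eta>0$, then $\E|T-\E T|^3\le C_\eta(n\rho^d)^{-3/2}$.
\end{lemma}

\begin{proof}
Let $T^{(i)}$ be computed from the sample without $X_i$, with the same normalization $1/(nk)$. A point receives at most $Ck$ edges. To see this, cover $\mathbb R^d$ by $C$ cones of angular diameter less than $\pi/3$ with apex $X_i$, and lift each source of an edge to $X_i$ to its nearest representative. Within one cone, the farthest source is closer to all the other sources than to $X_i$. So each cone contains at most $k$ sources.

Deleting $X_i$ therefore removes or creates at most $Ck$ edges. Let $B_l$ be the ball centered at $X_l$ that reaches its $(k+1)$th neighbor. Each affected edge lies in some $B_l$ that contains $X_i$. Let $R$ be the largest radius of a ball $B_l$ that meets $B(x,s)$, or $0$ if there is none. Then
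\[
\sum_i(T-T^{(i)})^2\le C\,\Xi/(ns^d)^2,\qquad \Xi=\#\{i:X_i\in B(x,s+2R)\}.
\]
If $R>t\ge s$, then some $B_l$ contains a ball of radius $t$ centered within $2t$ of $x$. It therefore contains one of $C$ deterministic balls of radius $t/2$, and that ball holds at most $k+2$ points. Chernoff's bound gives $\PP(R>t)\le Ce^{-cnt^d}$ for $t\ge C\rho$. Splitting dyadically over the value of $R$ and applying the Cauchy--Schwarz inequality gives $\E\Xi^2\le C(n\rho^d)^2$. Now apply \ref{M3}.
\end{proof}

\subsection{Narrow windows: reduction to a $U$-statistic}

In this subsection $s\le r$. For $q\in\mathcal Q=[r^d/2,2r^d]$ put
\[
G(y,z)=\frac{H(y,z)}{nk}\big(\ind\{F(y,z)\le q\}+\ind\{F(z,y)\le q\}\big),\qquad U_q=\sum_{i<l}G(X_i,X_l).
\]
Then $\E U_q=(n-1)q\,m(q)/k$. The kernel $G$ vanishes unless $y,z\in B(x,Cr)$, where the geometry is Euclidean.

\begin{lemma}\label{lem:sandwich}
Let $\delta\in(0,1/2]$ and $q_\pm=(1\pm\delta)k/n$. Then $U_{q_-}\le T\le U_{q_+}$ with probability at least $1-C(\delta\sqrt k)^{-3}$. The same holds conditionally on $X_n$.
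\end{lemma}

\begin{proof}
Let $B_*=B(x,C_1r)$ with $C_1$ large, and let $Z$ be the supremum of $|\#\{i:X_i\in B\}-n\PP_1(B)|$ over balls $B\subset B_*$. The number of points in $B_*$ is binomial with mean of order $k$. Conditioning on it and using \ref{M4} gives $\E Z^3\le Ck^{3/2}$, so $\PP(Z+2\ge\delta k)\le C(\delta\sqrt k)^{-3}$. Moving $X_n$ changes $Z$ by at most $1$. For both claims it thus suffices to prove the inequalities when $Z+1<\delta k$.

Suppose that $H(X_i,X_l)>0$, so that $B=B(X_i,|X_l-X_i|)$ meets $B(x,s)$. We have $i\to l$ exactly when $B$ holds at most $k+1$ points. If $\PP_1(B)\le q_-$, then $B\subset B_*$ and $B$ holds at most $(1-\delta)k+Z\le k$ points, so $i\to l$. If $\PP_1(B)>q_+$, shrink $B$ homothetically towards a point of $B\cap B(x,s)$ until its mass is $q_+$. The resulting ball lies in $B\cap B_*$ and holds at least $(1+\delta)k-Z>k+1$ points, so $i\not\to l$.
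\end{proof}

Let $D(y)=\max(|y-x|,s)$ and $\psi(y)=\ind\{|y-x|\le Cr\}/(nrD(y)^{d-1})$. Note that $n\int\psi\le C$.

\begin{lemma}\label{lem:geom}
We have
\begin{equation}\label{eq:geom}
n\!\int G(y,z)\,dz\le C\psi(y),\qquad n\!\int G(y,z)^2dz\le C\tau^2\psi(y),\qquad n^2\!\iint G^3\le C\tau^4 .
\end{equation}
If $f\equiv1$ and $D(y)\le cr$, then also $n\int G(y,z)\,dz\ge c\psi(y)$.
\end{lemma}

\begin{proof}
A segment meets $B(x,s)$ in length at most $2s$, so $H(y,y+w)\le Cs^{1-d}/|w|$. Moreover, $H(y,y+w)$ vanishes unless $w/|w|$ lies in a set of spherical measure at most $C(s/D(y))^{d-1}$. As $d\ge3$, polar coordinates give
\begin{equation}\label{eq:Hj}
\int_{|w|\le Cr}H(y,y+w)^j\,dw\le C\,(s/D(y))^{d-1}s^{j(1-d)}r^{d-j},\qquad j=1,2 .
\end{equation}
With $k=nr^d$ this yields the first two bounds. For the third, bound $H^2$ by $Cs^{2-2d}|w|^{-2}$ and use $\int H(y,y+w)\,dy=1$. This gives $\iint G^3\le C(nk)^{-3}s^{2-2d}r^{d-2}=Cn^{-2}\tau^4$.

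If $f\equiv1$, define $R\asymp r$ by $v_dR^d=q$. The substitution $v=\lambda w$ gives
\[
n\int G(y,z)\,dz=\frac2{k(d-1)}\int W_s(y+v-x)\big[(R/|v|)^{d-1}-1\big]_+\,dv .
\]
Only $|v|\le2D(y)$ contributes, which proves the lower bound.
\end{proof}

For $a\ge0$ let $G^a(y,z)=G(y,z)\ind\{y,z\notin B(x,a)\}$, and put
\[
\bar a=\max(a,s),\qquad N_a=n\bar a^d,\qquad\psi_a=\frac1{nr\bar a^{d-1}}=\sigma_dN_a^{-1/\theta}.
\]
The first bound in \eqref{eq:geom} gives
\begin{equation}\label{eq:shift}
n^2\iint(G-G^a)\le C\bar a/r=CN_a\psi_a .
\end{equation}

\begin{lemma}\label{lem:trunc}
Let $U^a$ be the sum of $G^a$ over all pairs from $n$ or $n-1$ i.i.d.\ points whose density is at most $2$. If $\psi_a\le1$, then
\[
\E|U^a-\E U^a|^3\le C\big[(N_a^{3/2}+N_a)\psi_a^3+\tau^3+\tau^4\big].
\]
\end{lemma}

\begin{proof}
Apply \ref{M2} to $G^a$. By \eqref{eq:geom}, $0\le\ell\le C\psi$, and $\ell$ vanishes on $B(x,a)$. For $j=2,3$ we have $j(d-1)>d$, so $n\E\ell^j\le CN_a\psi_a^j$. Then \ref{M1} bounds the linear part. For the degenerate part, \eqref{eq:geom} gives $n^2\E(G^a)^2\le C\tau^2$ and $n\E[(G^a)^2\mid X_1]\le C\tau^2\psi_a\le C\tau^2$. The first two terms in \ref{M2} are therefore at most $C\tau^3$. The third is at most $C\tau^4$.
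\end{proof}

\begin{lemma}\label{lem:tail}
Let $t\in(0,1]$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\PP(|U_q-\E U_q|>t)\le C\Psi(t)$. The same holds if $X_n$ is left out of the sum.
\item If $\bar m\in[0,2]$ satisfies $|m(q)-\bar m|\le t/4$ for all $q\in\mathcal Q$, then $\PP(|T-\bar m|>t)\le C\Psi(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $t\ge100(\sigma+\tau)$, since otherwise both bounds are trivial. In particular $\tau\le1$.

(i) If $t\ge M$, apply Lemma~\ref{lem:trunc} with $a=0$, for which $\psi_a=M$ and $N_a=N$. The quantity $(N^{3/2}+N)M^3$ is at most $2\sigma^3$ if $N\ge1$, and at most $2NM^3$ otherwise. Markov's inequality gives the claim.

If $t<M$, then $\sigma<M$, so $N<1$. Choose $a>s$ with $\psi_a=t$. Then $N_a=(\sigma/t)^\theta=J(t)$, which we may assume to be small. By \eqref{eq:shift}, $|\E U_q-\E U^a|\le t/2$. Also $U_q=U^a$ unless $B(x,a)$ contains a sample point, which has probability at most $CN_a$. Finally, Lemma~\ref{lem:trunc} gives $\PP(|U^a-\E U^a|>t/2)\le C(N_a+(\tau/t)^3)$.

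(ii) Apply Lemma~\ref{lem:sandwich} with $\delta=t/100$. Since $1/n\le k^{-1/2}\le\sigma\le\delta$, its failure probability is at most $C(\sigma/t)^3$. Also $\E U_{q_\pm}=(1-1/n)(1\pm\delta)m(q_\pm)$ is within $t/2$ of $\bar m$. Now use (i) at $t/2$.
\end{proof}

\subsection{Lower bounds on the fluctuations}

\begin{lemma}\label{lem:down}
If $f\equiv1$, then $\PP\big(T\le1-c\min(1,\sigma+\tau)\big)\ge c$ for all $n$, $k$ and $s$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mean}, $m\equiv1$ and $\E T=1$. If the claim were false, it would fail with $c=1/i$ for the $i$th term of some sequence of parameters $(n,k,s)$. It therefore suffices to prove it eventually along a subsequence of any given sequence, with constants that may depend on the subsequence. One of the following cases holds along a subsequence.

\emph{Case 1: $s/r$ is bounded below.} Then $\sigma+\tau\asymp(n\rho^d)^{-1/2}$. Put $\omega=c(n\rho^d)^{-1/2}$ with $c$ small, and $b=\Lambda\rho$ with $\Lambda\ge8$. Consider the density $\tilde f=1+\omega\varphi((\cdot-x)/b)$, which equals $1+3\omega$ on $B(x,b/4)$. Under $\tilde f$ we have $m(q)=1+3\omega$ for $q\le cb^d$, because only this ball is then involved. For all other $q$, Lemma~\ref{lem:mean}(ii) gives $m(q)\ge1-C\omega$. Since $\PP(\xi>cb^d)\le C\Lambda^{-d}$, a large $\Lambda$ depending only on $d$ and $\varphi$ gives $\E_{\tilde f}T\ge1+2\omega$.

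The $\chi^2$-divergence of the law of the sample under $\tilde f$ from its law under $f$ is at most $\exp(Cn\omega^2b^d)\le C$. The Cauchy--Schwarz inequality thus gives $(2\omega)^2\le C\Var T$. Lemma~\ref{lem:wide} and \ref{M5} finish this case.

\emph{Case 2: $s/r\to0$ and $\tau\to\infty$.} For fixed $w$, the set of $y$ such that $[y,y+w]$ meets $B(x,s)$ has volume at most $Cs^{d-1}(s+|w|)$. As in Lemma~\ref{lem:mean}(i), the expected number of edges that meet $B(x,s)$ is then at most
\[
Cnk\,s^{d-1}(s+\E\xi^{1/d})\le Cnk\,s^{d-1}r=C\tau^{-2}.
\]
Hence $\PP(T=0)\to1$.

\emph{Case 3: $s/r\to0$ and $\tau$ is bounded.} Since $\tau^2=k^{-2}(r/s)^{d-1}$, we have $k\to\infty$. Therefore
\[
\sigma\sqrt k=\min\{(r/s)^{(d-2)/2},\,k^{1/2-1/d}\}\to\infty .
\]
Choose $\delta$ with $\delta\sqrt k\to\infty$ and $\delta/\sigma\to0$, and take $q=q_+$. By Lemma~\ref{lem:sandwich}, $\PP(T\le U_q)\to1$.

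Let $a=n^{-1/d}$. Then $N_a\ge1$, $N_a^{1/2}\psi_a=\sigma$ and $\bar a/r\to0$. The ball $B(x,a)$ contains no sample point with probability at least $c$, and we condition on this event. The points are then i.i.d.\ uniform outside the ball, and $U_q=U^a$. The conditional mean of $U^a$ is at most $(1+\delta)(1+C/n)=1+o(\sigma)$. Its third absolute central moment is at most $C(\sigma+\tau)^3$, by Lemma~\ref{lem:trunc}. By \ref{M5}, it remains to show that its variance is at least $c(\sigma^2+\tau^2)$. We bound the two terms of the variance inequality in \ref{M2}.

For $\bar a<|y-x|\le2\bar a$, Lemma~\ref{lem:geom} gives $n\int G(y,z)\,dz\ge c\psi_a$. The points $z\in B(x,a)$ contribute at most $C/k=o(\psi_a)$, by \eqref{eq:Hj} with $\bar a$ in place of $r$. So $\ell\ge c\psi_a$ on this shell, and $n\E\ell^2\ge cN_a\psi_a^2=c\sigma^2$. As $n(\E\ell)^2\le C/n=o(\sigma^2)$, we get $n\Var\ell\ge c\sigma^2$.

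Next, \eqref{eq:shift} gives $n^2\E G^a\ge c$. The volume bound of Case 2 gives $\pi:=\PP(G^a\ne0)\le Cr^{d+1}s^{d-1}=C(n\tau)^{-2}$, and $\pi\to0$. By the Cauchy--Schwarz inequality, $n^2\Var G^a\ge n^2(\E G^a)^2(1/\pi-1)\ge c\tau^2$.
\end{proof}

The next lemma shows that the heavy tail in $\Psi$ is attained.

\begin{lemma}\label{lem:spike}
Let $f\equiv1$. If $\bar M\ge\Lambda(\sigma+\tau)$ for a large enough constant $\Lambda$, then $\PP(T\ge1+c\bar M)\ge c(\sigma/\bar M)^\theta$.
\end{lemma}

\begin{proof}
The hypothesis forces $N<1$, hence $s<r$. Choose $a\ge s$ with $\psi_a=\bar M$. Then $N_a=(\sigma/\bar M)^\theta$ and $a/r=N_a\bar M$ are both at most $1/\Lambda$. Let $\mathcal A=\{y:a\le|y-x|\le2a\}$. By Lemma~\ref{lem:geom} there is $c_1\in(0,1]$ such that $(n-1)\int G(y,z)\,dz\ge c_1\bar M$ for all $y\in\mathcal A$ and $q\in\mathcal Q$.

Take $\delta=c_1\bar M/8$ and $q=q_-$, and condition on $X_n=y\in\mathcal A$. Write $U_q=U'+\sum_{i<n}G(y,X_i)$. Each of the following events has conditional probability at least $7/8$ when $\Lambda$ is large.
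\begin{itemize}[leftmargin=*]
\item $T\ge U_q$. This follows from Lemma~\ref{lem:sandwich}, since $\delta\sqrt k\ge\delta/\sigma\ge c\Lambda$.
\item $U'\ge1-3\delta$. Indeed $\E U'\ge(1-\delta)(1-3/n)\ge1-2\delta$, and $\Psi(\delta)\le C/\Lambda$ in Lemma~\ref{lem:tail}(i).
\item $\sum_{i<n}G(y,X_i)\ge4\delta$. This sum has mean at least $8\delta$. By \eqref{eq:geom} its variance is at most $C\tau^2\bar M\le C\delta^2/\Lambda^2$.
\item No other sample point lies in $\mathcal A$. This fails with probability at most $CN_a$.
\end{itemize}
So with probability at least $\vol(\mathcal A)/2$, $X_n$ is the only sample point in $\mathcal A$ and $T\ge1+\delta$. The corresponding events for the $n$ indices are disjoint, and $n\vol(\mathcal A)\ge cN_a$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Put $p=1+\alpha\in[1,2]$, $A=(n_0s^d)^{-1/2}\le C$ and $T_u=W_u*Q(x)$. Throughout, $u\in[s/2,2s]$.

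\subsection{Reductions}

For \Smote, keep the notation of Appendix~\ref{app:smote} and put $S=\ind_{\{N<1\}}\sigma^\theta\bar M^{p-\theta}$. We claim that
\begin{equation}\label{eq:algebra}
\sigma^p+S\asymp\min\{\sigma_2,\sigma_{j_\alpha},(n_1\rho^d)^{-1/\nu}\}^p .
\end{equation}
Note that $\sigma\le\bar M$ when $N<1$. If $p\le\theta$, then $S\le\sigma^p$ and $j_\alpha=\nu=d$, which gives \eqref{eq:algebra}. If $p>\theta$, then $\sigma_{j_\alpha}^p=NM^p$ and $(n_1\rho^d)^{-p/\nu}=\sigma_d^\theta$. For $N\ge1$ the minimum is $\sigma_2=\sigma$. For $N<1$ we have $\sigma_{j_\alpha}\le\sigma_2$ and $S=\min(NM^p,\sigma_d^\theta)\ge\sigma^p$. This proves \eqref{eq:algebra}.

For the other three methods, put $\sigma=(n_1\rho^d)^{-1/2}$, $\tau=S=0$ and $\Psi(t)=(\sigma/t)^3$. In all cases it then suffices to prove that
\begin{equation}\label{eq:goal}
\sup_{\mathcal P}\E\,\mathcal E(\hat g)\asymp\min\{1,\ (E_0+r^{\beta_1})^p+S\},\qquad E_0=s^{\beta_0}+A+\sigma+\tau .
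\end{equation}

We use the following two facts, valid for all four methods:
\begin{align}
&\PP(|T_u-f_1(x)|>t)\le C\Psi(t)&&\text{if }C\rho^{\beta_1}\le t\le1,\label{eq:up}\\
&\PP\big(T_u\le1-c\min(1,\sigma+\tau)\big)\ge c&&\text{if }f_1\equiv1 .\label{eq:down}
\end{align}
For \Smote, \eqref{eq:up} follows from Lemma~\ref{lem:mean}(iii), together with Lemma~\ref{lem:wide} if $u>r$ and Lemma~\ref{lem:tail}(ii) if $u\le r$. Inequality \eqref{eq:down} is Lemma~\ref{lem:down}.

For the other methods, $T_u$ is a kernel density estimator based on the $n_1$ minority points. Its kernel is a symmetric density, bounded by $C\rho^{-d}$ and supported in $B(0,3\rho)$. Its bias is thus at most $C\rho^{\beta_1}$, and Bernstein's inequality gives $\PP(|T_u-\E T_u|>t)\le C\Psi(t)$ for $t\le1$. This proves \eqref{eq:up}. If $n_1\rho^d\ge1$, then $\Var T_u\asymp\sigma^2$, and \eqref{eq:down} follows from \ref{M1} and \ref{M5}. If $n_1\rho^d<1$, then $T_u=0$ with probability at least $c$.

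Given the data, $\hat f_{1,u}(x)$ has mean $T_u$ and variance at most $CA^2T_u$. The variable $\hat f_{0,u}(x)$ is independent of $(T_u,\hat f_{1,u}(x))$. For $t\le1$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\PP\big(|\hat f_{0,u}(x)-W_u*f_0(x)|\ge t\big)+\PP\big(|\hat f_{1,u}(x)-T_u|\ge t,\ T_u\le3\big)\le C(A/t)^3 .
\end{equation}

\subsection{Upper bound}

Let $t\in\{1,1/2,1/4,\dots\}$ and suppose that $t<|\Delta(x)|\le2t$. Apply Lemma~\ref{lem:rule} at the level $(f_0(x)+f_1(x))/2$. If $x$ is misclassified, then $|\hat f_{y,u}(x)-f_y(x)|>t/2$ for some $y$. Let $t_0=C(E_0+r^{\beta_1})$ with $C$ large. By \eqref{eq:up}, \eqref{eq:bern} and $|W_u*f_0-f_0|\le Cs^{\beta_0}$, this event has probability at most $C[(E_0/t)^3+J(t)]$ when $t\ge t_0$. Here $J=0$ for methods other than \Smote. By \eqref{eq:excess} and Assumption~\ref{as:margin},
\[
\E\,\mathcal E(\hat g)\le Ct_0^p+C\sum_{t_0\le t\le1}t^p\big[(E_0/t)^3+J(t)\big],
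\]
where the sum is over dyadic $t$. Since $p<3$, the terms $t^p(E_0/t)^3$ sum to at most $Ct_0^p$.

Now let $N<1$ and consider the terms $t^pJ(t)$. Those with $\sigma\le t\le\bar M$ equal $\sigma^\theta t^{p-\theta}$. They sum to at most $C(\sigma^p+S)$ if $p\ne\theta$, and to at most $C\sigma^p\log(2k)$ if $p=\theta$. Those with $t>M$ occur only if $M<1$, and they sum to at most $CNM^p=CS$. Since $\mathcal E\le1$, this proves the upper bound.

\subsection{Lower bound}

All the pairs $(f_0,f_1)$ below belong to $\mathcal P$, by Lemmas~\ref{lem:plateau} and~\ref{lem:bumps}.

\paragraph{Step 1: a condition under which the rule predicts $0$.} We show that there is $\eps_*\asymp\min(1,A+\sigma+\tau)$, with $\eps_*\le1/8$, such that
\begin{equation}\label{eq:star}
f_1\equiv1\ \text{ and }\ W_u*f_0(x)\ge1-\eps_*\text{ for all }u\quad\Longrightarrow\quad\PP(\hat g(x)=0)\ge c .
\end{equation}
Let $\eps_1=c\min(1,\sigma+\tau)$ and $\eps_0=cA$ with $c$ small. Put $\eps_*=\eps_1+\eps_0/2$ and $\zeta=1-\eps_1+\eps_0/2$, and take $u$ from Lemma~\ref{lem:rule}. By \eqref{eq:down} and Cantelli's inequality given the data, $\PP(\hat f_{1,u}(x)<\zeta)\ge c$. The variable $\hat f_{0,u}(x)$ has variance of order $A^2$. By \ref{M1} and \ref{M5}, it exceeds $W_u*f_0(x)+\eps_0\ge\zeta$ with probability at least $c$. The two events are independent, which proves \eqref{eq:star}.

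\paragraph{Step 2: the bias of the classifier.} Apply Lemma~\ref{lem:bumps} with $\beta=\beta_0$, $b=\eta s$ and spacing $8s$, where $\eta$ is a small constant. Take $f_1\equiv1$ and $f_0=1+\Delta_\eps-\sum_i\varphi_i$. At a point $x$ of a core we have $\Delta(x)=2\eps>0$. On the other hand, the window $B(x,u)$ lies in $B(0,R_\eps)$ and meets only one bump, so $W_u*f_0(x)\ge1+\eps-C\eps\eta^d\ge1$. By \eqref{eq:star}, $x$ is misclassified with probability at least $c$. The expected excess risk is thus at least $c\eps^p\asymp s^{\beta_0p}$.

\paragraph{Step 3: the typical fluctuations.} If $\eps_*<s^{\beta_0}$, Step 2 already gives the lower bound $c\eps_*^p$. Otherwise $R_{\eps_*}\ge s^{2/3}/16\ge4s$, and we take $f_1\equiv1$ and $f_0=1-\Delta_{\eps_*}$. By \eqref{eq:star}, each point of $B(0,R_{\eps_*}/2)$ is misclassified with probability at least $c$. This again gives $c\eps_*^p$. Steps 2 and 3 together give the lower bound $c\min(1,E_0)^p$.

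\paragraph{Step 4: the bias of the generator.} We prove the lower bound $cr^{\beta_1p}$ for \Kdeo{} and \Smote. Apply Lemma~\ref{lem:bumps} with $\beta=\beta_1$, $b=\eta r$ and spacing $C_1r$, where $C_1$ is large and $\eta$ is small. By the previous steps we may assume that $E_0\le c'\eps$, with $c'$ as small as we wish. In particular $2s\le b/8$, since $s^{\beta_1}\le s^{\beta_0}\le c'b^{\beta_1}$.

Take $f_1=1+\sum_i\varphi_i$ and $f_0=f_1-\Delta_\eps$. At a point $x$ of a core, $\Delta(x)=\eps$ and $W_u*f_0(x)=1+2\eps$. We show that the generator erases the bump. For \Kdeo, $|\E T_u-1|\le C\eps\eta^d$.

For \Smote{} with window $u$ and $q\in\mathcal Q$, the pairs that contribute to $m(q)$, and the balls that define $F$ for these pairs, meet only one bump. For such pairs,
\[
\big|F(y,z)-v_d|z-y|^d\big|\le C\eps b^d,\qquad|f_1(y)f_1(z)-1|\le C\eps\big(\ind_{\{|y-x|\le2b\}}+\ind_{\{|z-x|\le2b\}}\big).
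\]
The first bound gives $q^{-1}\iint H\,\ind\{F\le q\}=1+O(\eps\eta^d)$. By the second bound, the symmetry of $H$ and \eqref{eq:Hj}, inserting the densities changes this integral by at most
\[
C\eps r^{-d}\int_{|y-x|\le2b}(r/|y-x|)^{d-1}dy\le C\eps\eta .
\]
Thus $|m(q)-1|\le\eps/8$ for small $\eta$.

For both methods we obtain $\PP(T_u>1+\eps/2)\le C\Psi(\eps)\le Cc'$, using Lemma~\ref{lem:tail}(ii) for \Smote. By \eqref{eq:bern}, $\hat f_{1,u}(x)<1+\eps<\hat f_{0,u}(x)$ with probability at least $1/2$. Lemma~\ref{lem:rule} at the level $1+\eps$ shows that $x$ is then misclassified. The expected excess risk is at least $c\eps^p\asymp r^{\beta_1p}$.

\paragraph{Step 5: the heavy tail of \Smote.} Let $N<1$. Since $S\le\bar M^p$, Steps 2 and 3 give the lower bound $cS$ unless $E_0\le c'\bar M$ with $c'$ small. In that case Lemma~\ref{lem:spike} applies to every window $u$. It gives $\eps=c\bar M\le1/8$, with $c$ independent of $c'$, such that
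\[
\PP(T_u\ge1+3\eps)\ge c(\sigma/\bar M)^\theta\qquad\text{when }f_1\equiv1 .
\]
For small $c'$ we have $\eps\ge s^{\beta_0}$, so $R_\eps\ge4s$. Take $f_1\equiv1$, $f_0=1+\Delta_\eps$, $x\in B(0,R_\eps/2)$ and $\zeta=1+2\eps$, with $u$ from Lemma~\ref{lem:rule}. Then $\Delta(x)=-\eps$ and $W_u*f_0(x)=1+\eps$.

By \eqref{eq:bern}, $\PP(\hat f_{0,u}(x)<\zeta)\ge1/2$. On the event $\{T_u\ge1+3\eps\}$, Chebyshev's inequality bounds the conditional probability of $\hat f_{1,u}(x)\le\zeta$ by $CA^2T_u/(T_u-\zeta)^2\le CA^2/\eps^2\le1/2$. So $\hat g(x)=1$ with probability at least $c(\sigma/\bar M)^\theta$. The expected excess risk is at least $c\eps^p(\sigma/\bar M)^\theta\asymp S$.

Steps 2 to 5 give the lower bound in \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{th:minimax}}\label{app:minimax}

The upper bound is Theorem~\ref{th:main} for \Kdeo{} with the stated tuning.

For the lower bound, fix $y\in\{0,1\}$. Apply Lemma~\ref{lem:bumps} with $\beta=\beta_y$, $\Lambda=2$ and $b=c\,n_y^{-1/(2\beta_y+d)}$. To each index set $\Omega$ associate the pair in $\mathcal P$ given by
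\[
(f_0,f_1)=\begin{cases}\big(1-\Delta_\eps+\sum_\Omega\varphi_i,\ 1\big)&\text{if }y=0,\\[2pt]\big(1-\Delta_\eps,\ 1-\sum_\Omega\varphi_i\big)&\text{if }y=1.\end{cases}
\]
On the $i$th core, $\Delta=-2\eps$ if $i\in\Omega$, and $\Delta=\eps$ otherwise. If two sets differ only in the index $i$, the Kullback--Leibler divergence between the laws of the data is at most $Cn_y\eps^2b^d\le1/2$, for small $c$. By Pinsker's inequality, at each point of that core the two misclassification probabilities of any classifier sum to at least $1/2$. Averaging \eqref{eq:excess} over $\Omega$ gives the lower bound $c\eps^{1+\alpha}$. Take the larger of the bounds for $y=0$ and $y=1$. \qed

\section{Proof of Corollaries~\ref{cor:rank} and~\ref{cor:default}}

\paragraph{Corollary~\ref{cor:rank}.} Each monomial in $V$ is nonincreasing in $s$ and in $\rho$. Let $\eps<1$ and evaluate the monomials at $s=\eps^{1/\beta_0}$ and $\rho=\eps^{1/\beta_1}$. A monomial is then at most $\eps$ exactly when $n_1\ge\eps^{-\gamma'}$, with $\gamma'$ as follows:
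\[
\begin{array}{c|ccccc}
\text{monomial}&(n_1s^d)^{-1/2}&(n_1\rho^d)^{-1/2}&\sigma_j&(n_1\rho^d)^{-1/\nu}&\tau\\\hline
\gamma'&\gamma_{\rm ROS}&\gamma_{\rm KDEO}&\gamma(j)&\nu+d/\beta_1&\gamma_\tau
\end{array}
\]
where $\gamma_\tau=1+(d+1)/(2\beta_1)+(d-1)/(2\beta_0)$.

Suppose that the sum in \eqref{eq:main} equals $\eps<1$ for some tuning. Then $s\le\eps^{1/\beta_0}$ and $\rho\le\eps^{1/\beta_1}$. By monotonicity, $n_0\ge\eps^{-\gamma_{\rm ROS}}$ and $n_1\ge\eps^{-\gamma}$. This proves the lower bound.

Conversely, put $\eps=\max(n_0^{-1/\gamma_{\rm ROS}},n_1^{-1/\gamma})$ and $s\asymp\eps^{1/\beta_0}$. Take $h=\eps^{1/\beta_1}$ for \Kdeo, and $k=\lceil n_1\eps^{d/\beta_1}\rceil$ for \Smote. Both $n_0\eps^{d/\beta_0}$ and $n_1\eps^{d/\beta_1}$ are at least $\eps^{-2}$. So rounding $k$ and $\kappa$ changes only constants, and the tuning is admissible for large $n_1$. The sum in \eqref{eq:main} is then of order $\eps$.

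Let $\delta=1/\beta_0-1/\beta_1\ge0$. Then
\[
\gamma(j)=\gamma_{\rm KDEO}+(j-2)+(d-j)\delta,\qquad\gamma_\tau=\gamma_{\rm KDEO}-1+\frac{d-1}2\,\delta,\qquad\gamma_{\rm ROS}=\gamma_{\rm KDEO}+d\delta,
\]
and $\nu+d/\beta_1\ge\gamma(d)$. If $\delta>0$, every $\gamma(j)$ with $j\in[2,d]$ exceeds $\gamma_{\rm KDEO}$, while $\gamma_\tau<\gamma(2)<\gamma_{\rm ROS}$. This gives the strict ranking. If $\delta\le1$, then $\gamma(j)$ is nondecreasing in $j$ and $\gamma_\tau<\gamma(2)$, so $\gamma_{\rm SMOTE}=\gamma(2)$. \qed

\paragraph{Corollary~\ref{cor:default}.} Put $h=n_1^{-1/(d+4)}\gtrsim s$. The claim for \Kdeo{} follows directly from Theorem~\ref{th:main}.

For \Smote, a risk of order $h^2$ requires $\rho\lesssim h$. Then $\sigma_d\gtrsim h^{4/d}$, which is of larger order than $h^2$, and $\sigma_2\gtrsim h^2(h/s)^{(d-2)/2}$. So $h/s$ must be bounded, which means that $n_0/n_1$ is bounded. Conversely, if $h\asymp s$, then $k=1$ gives $\rho=s$ and a risk of order $h^2$.

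If $n_0\ge n_1^{1+4/d}$, then $n_1s^d\lesssim1$. Hence $\rho\asymp r$ and $V\gtrsim\sigma_d\asymp n_1^{-1/d}/r$. Finally, $r^2+n_1^{-1/d}/r\ge n_1^{-2/(3d)}$ for every $r>0$. \qed

\section{Proof of Proposition~\ref{prop:trim}}\label{app:trim}

In Appendix~\ref{app:smote}, replace $H$ by
\[
H'(y,z)=2\int_{1/4}^{3/4}W_s\big(y+\lambda(z-y)-x\big)\,d\lambda .
\]
This function is symmetric and at most $2H$. The proofs of Lemmas~\ref{lem:mean}, \ref{lem:wide} and~\ref{lem:sandwich} do not depend on the law of $\lambda$, and the upper bounds \eqref{eq:geom} remain valid.

Let $s\le r$. Since $\lambda\ge1/4$, we now have $\int_{|w|\le Cr} H'(y,y+w)\,dw\le4^d$. We also have $H'(y,y+w)\le Cs^{1-d}/D(y)$. This is clear if $D(y)\le2s$, and otherwise $H'\ne0$ forces $|w|\ge D(y)/2$. Therefore
\[
n\int G(y,z)\,dz\le\frac Ck,\qquad n\int G(y,z)^2dz\le\frac{C\tau^2r}{kD(y)},
\]
and both integrals vanish outside $B(x,Cr)$. By \ref{M1}, the linear part of $U_q$ has third absolute moment at most $Ck^{-3/2}$. The three terms in \ref{M2} are at most $C\tau^3$, $C\tau^3k^{-1/2}$ and $C\tau^4$.

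So no truncation is needed, and Lemma~\ref{lem:tail} and \eqref{eq:up} hold with $\sigma=(n_1\rho^d)^{-1/2}$ and $J=0$. The proof of the upper bound in Appendix~\ref{app:main} now gives the first claim.

The tuning in the proof of Corollary~\ref{cor:rank} then achieves the exponent $\max(\gamma_{\rm KDEO},\gamma_\tau)$. This equals $\gamma_{\rm KDEO}$ when $(d-1)(1/\beta_0-1/\beta_1)\le2$. \qed

\end{document}
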